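# Covariate selection in multi-species distribution models without archetypes, using complex likelihood weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central aim of multi-species distribution modeling is to find the environmental covariates that affect a community. Penalized mixture models pursue this aim by assuming that species fall into a few archetypes. We ask how much data each species needs before that assumption can be dropped.

We consider $s$ independent logistic regressions on one fixed design, with $n$ sites and $p$ covariates. The coefficients are arbitrary, apart from a known bound on the range of each linear predictor. Let $m$ be the smallest effective number of presences of a species, and let $L$ be $n$ times the largest leverage. If $m\ge CL\log(ns)$, covariates can be selected at the optimal boundary, a total noncentrality of order $\sqrt{s\log p}+\log p$. If $m/L$ is a small enough multiple of $\log s$, there are designs on which a noncentrality of $s^{1-\varepsilon}$ is undetectable.

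The method solves the likelihood equations with random complex weights, which removes bias to all orders. For one species with $m\ge CL\log n$, the bias is at most $e^{-cm/L}$ standard errors. Averaging over the weights gives an efficient, asymptotically normal estimator whenever $L\log n/m\to0$. No estimator can dispense with this logarithm for all designs.

## 1. Introduction

Community surveys record many species at a common set of sites, and a main reason for analyzing the species together is to learn which covariates matter. An effect too weak to be seen in any one species may become clear when the evidence is pooled. Pooling is difficult because species respond differently, and because each is recorded only a limited number of times.

Species archetype models [Dunstan, Foster and Darnell (2011)] handle this by letting species share $K$ vectors of slopes. Hui, Warton and Foster (2015) introduced grouped penalties that can delete a covariate from every archetype at once. For finite mixtures of regressions with known $K$, they proved that some local maximizer is selection consistent when $p^4/n\to0$, and asymptotically normal when $p^5/n\to0$. Whether a covariate affects any species, however, is a question that makes sense without archetypes.

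In this article we allow every species its own coefficients. The obstacle is then bias. Evidence summed over $s$ species has fluctuations of order $\sqrt s$, whereas its bias grows like $s$. A correction that leaves a bias polynomial in the amount of data per species therefore calls for that amount to grow like a power of $s$.

We remove the bias to all orders by giving each site a random complex weight $z$ with
$$
Ez=1,\qquad Ez^2=Ez^3=\cdots=0. \tag{1}
$$
Our results concern independent presence–absence data whose linear predictors have bounded range. The design enters only through $L$, which is $n$ times its largest leverage and is of order $p$ for a balanced design. Writing $m$ for the effective number of presences, we obtain three results.

- For one species, every linear contrast can be estimated efficiently when $L\log n/m\to0$. For a balanced design and a prevalence bounded away from 0 and 1, this reads $p\log n/n\to0$.
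- For a community, covariates can be selected at the optimal boundary when every species has $m\ge CL\log(ns)$.
- In the worst case over designs, the first task needs $m$ of order $L\log n$ and the second needs $m$ of order $L\log s$.

We end the introduction with related work. Selection theory for mixtures of regressions now allows the order to be overspecified up to a fixed bound [Khalili et al. (2026)]. For unrestricted coefficients, group selection is well understood in Gaussian linear models, where our bias problem does not arise [Kolar, Lafferty and Wasserman (2011), Lounici et al. (2011)].

For a single regression, Huber (1973) showed that vanishing leverage makes least squares asymptotically normal. The corresponding likelihood results need $p^2/n\to0$, up to logarithms [Portnoy (1988), He and Shao (2000)]. Firth (1993) removes the leading bias term, and for i.i.d. data the jackknife reaches $n$ of order $p^{3/2}$ [Lin et al. (2024)]. Larger $p$ has been treated for Gaussian covariates [Sur and Candès (2019)], and under dimension-free smoothness assumptions that a leverage condition does not supply [Koltchinskii (2022)]. Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2024) develop higher-order corrections for panel data. To our knowledge, Theorem 1 is the first efficiency result for general fixed-design logistic regression under Huber's condition strengthened only by a logarithm.

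Our estimator has two antecedents. Stefanski (1989) and Novick and Stefanski (2002) add imaginary Gaussian noise to estimate entire functions of a normal mean without bias. Estimating equations with real random weights are familiar from the bootstrap [Chatterjee and Bose (2005)].

## 2. Multi-species logistic models

Let $y_{ij}\in\{0,1\}$ record species $j=1,\dots,s$ at site $i=1,\dots,n$, where $n\ge2$. The responses are independent, with
$$
\mu_{ij}=Ey_{ij}=\sigma(x_i'\beta_j),\qquad \sigma(\eta)=(1+e^{-\eta})^{-1}. \tag{2}
$$
Each fixed vector $x_i$ contains an intercept and $p$ covariates, and $X$ is the matrix with rows $x_i'$. Conditionally on the archetype labels, a species archetype model with species-specific intercepts is a case of (2), whatever its number of components.

Define
$$
L=n\max_i x_i'(X'X)^{-1}x_i,\qquad m_j=\sum_i\mu_{ij}(1-\mu_{ij}),\qquad \mathcal I(b)=\sum_i\sigma'(x_i'b)x_ix_i'.
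$$
We always have $L\ge p+1$. For a species of low prevalence, $m_j$ is close to its expected number of presences.

We measure the importance of covariate $l$ by its total noncentrality,
$$
\Lambda_l=\sum_{j=1}^s\frac{\beta_{jl}^2}{[\mathcal I(\beta_j)^{-1}]_{ll}}.
$$
Following Hui, Warton and Foster (2015), we call a covariate *completely uninformative* if all its coefficients vanish, that is, if $\Lambda_l=0$.

We use two conditions throughout.

**(A)** $X$ has full column rank.

**(B)** $\max_i x_i'\beta_j-\min_i x_i'\beta_j\le B$ for every $j$, where $B$ is known.

Unless stated otherwise, $c$, $C$ and $C_0$ denote positive constants that depend only on $B$.

## 3. A new estimator for variable selection

Let $z=2e^{\mathrm i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Then (1) holds. Hence, for every function $\varphi$ holomorphic near the closed disc of radius 2,
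$$
E\varphi(z)=\varphi(0)+\varphi'(0). \tag{3}
$$

Consider one species and omit the index $j$. Put $Y=\sum_iy_i$ and $\hat\alpha=\log\{(Y+\frac12)/(n-Y+\frac12)\}$, and let
$$
\mathcal K=\{b\in\mathbb C^{p+1}:\ |\operatorname{Re}x_i'b-\hat\alpha|\le B+2,\ |\operatorname{Im}x_i'b|\le\tfrac12\text{ for all }i\}.
$$
On vectors and matrices, a prime denotes transposition without conjugation.

**Definition 1.** Draw independent copies $z_1,\dots,z_n$ of $z$, independently of the data. The *complex-weighted estimate* $\hat\beta$ is the solution in $\mathcal K$ of
$$
U(b):=\sum_{i=1}^nz_ix_i\{y_i-\sigma(x_i'b)\}=0. \tag{4}
$$
If there is not exactly one solution, set $\hat\beta=(\hat\alpha,0,\dots,0)'$. The *averaged estimate* $\bar\beta$ is the mean of $\operatorname{Re}\hat\beta$ over $R$ independent draws of the weights.

Identity (3) explains the construction. Averaging over $z_i$ replaces the estimate by its first-order expansion about $z_i=0$. That expansion is affine in $y_i$, so the noise in $y_i$ creates no bias. The main work of the proof is to show that the solution stays where it is holomorphic in the weights.

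To compute $\hat\beta$, put $H=\sigma'(\hat\alpha)X'X$, start anywhere in $\mathcal K$, and iterate
$$
b\leftarrow\Pi_{\mathcal K}\{b+\gamma H^{-1}U(b)\}. \tag{5}
$$
Here $\gamma>0$ is a small constant depending only on $B$, and $\Pi_{\mathcal K}$ is projection in the norm $|H^{1/2}b|$. Each projection amounts to two convex quadratic programs.

Squares of coefficients are holomorphic too, so the same idea applies to Wald statistics.

**Definition 2.** Fit every species with independent weights, and set
$$
T_l=\sum_{j=1}^s\operatorname{Re}\frac{\hat\beta_{jl}^2}{[\mathcal I(\hat\beta_j)^{-1}]_{ll}},
$$
counting an undefined term as zero. Covariate $l$ is *selected at threshold* $\tau$ if $T_l>\tau$.

Unlike a sum of ordinary Wald statistics, $T_l$ needs no centering.

### 3.1. Theoretical properties

We begin with one species. For real $a\ne0$, write $\operatorname{se}(a)=\{a'\mathcal I(\beta)^{-1}a\}^{1/2}$. Let
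$$
\mathcal U=\{b\in\mathbb C^{p+1}:\max_i|x_i'(b-\beta)|\le4r\},
$$
where $r>0$ is an absolute constant fixed in the Appendix.

**Theorem 1 (Estimation under a leverage condition).** *Assume (A), (B) and $m\ge C_0L\log n$. There is an event $\mathcal E$, of probability at least $1-e^{-cm/L}$, on which (4) has exactly one solution in $\mathcal K$, that solution lies in $\mathcal U$, and (5) converges to it at a geometric rate depending only on $B$. Moreover, for every real $a\neq0$:*

- *Unbiasedness to all orders: if $f$ is holomorphic near $\mathcal U$, then*
$$
\big|E[\{f(\hat\beta)-f(\beta)\}1_{\mathcal E}]\big|\le e^{-cm/L}\sup_{\mathcal U}|f|.
$$
*Also, $|Ea'\hat\beta-a'\beta|\le e^{-cm/L}\operatorname{se}(a)$.*

- *Concentration: for $0\le t\le cm/L$,*
$$
P\{|a'(\hat\beta-\beta)|>C\sqrt t\,\operatorname{se}(a)\}\le Ce^{-t}.
$$

- *Efficiency:*
$$
E\Big\{a'(\bar\beta-\beta)-a'\mathcal I(\beta)^{-1}\sum_ix_i(y_i-\mu_i)\Big\}^2\le C\Big(\frac{L\log n}{m}+\frac1R\Big)\operatorname{se}(a)^2.
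$$
*In particular, if $B$ is fixed, $L\log n/m\to0$ and $R\to\infty$, then $a'(\bar\beta-\beta)/\operatorname{se}(a)\to N(0,1)$ in distribution.*

All proofs are in the Appendix. Since the bias is exponentially small, pooling $s$ species costs only a further $\log s$ in the requirement on $m/L$.

**Theorem 2 (Covariate selection without archetypes).** *Assume (A), (B) and $\min_jm_j\ge C_0L\log(ns)$. For $t\ge1$, put $\tau=C(\sqrt{st}+t)$. With probability at least $1-4pe^{-t}-(ns)^{-1}$,*
$$
|T_l-\Lambda_l|\le\tfrac12\Lambda_l+\tau\qquad(l=1,\dots,p).
$$
*On this event, selection at threshold $\tau$ removes every completely uninformative covariate and retains every covariate with $\Lambda_l>4\tau$.*

Taking $t$ to be a multiple of $\log p$ gives the boundary $\sqrt{s\log p}+\log p$. For example, suppose the smallest eigenvalue of $X'X/n$ is bounded away from zero, $m_j\ge m$ for all $j$, and $\log p\le s$. Then a covariate is found once its root mean square coefficient across species exceeds a multiple of $m^{-1/2}(\log p/s)^{1/4}$.

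## 4. Lower bounds

One family of designs shows that these results are sharp. Take $p\ge2$ and habitats $0,\dots,p$, each containing $n_0$ sites. The covariate vector is $0$ in habitat 0 and the coordinate vector $e_l$ in habitat $l$, except that habitat 2 has covariate vector $e_2+\omega e_1$, where $0\le\omega\le1$. Every leverage equals $1/n_0$, so $L=p+1$ is as small as possible.

Given $1\le k\le n_0/2$, define $\alpha$ by $n_0\sigma(\alpha)=k$. Let $\mathcal P_k$ be the class of communities whose linear predictors all lie in $[\alpha-2,\alpha+2]$. Its members satisfy (B) with $B=4$, and $m_j/L$ lies between two absolute multiples of $k$. The prevalence $k/n_0$ may be arbitrarily small.

Call two hypotheses *indistinguishable* if, for every test, the two maximal error probabilities sum to at least $1/2$.

**Theorem 3 (Sharpness).** *The following hold within $\mathcal P_k$. In (ii) and (iii), fix $0<\varepsilon<1/2$. The constant $c_\varepsilon>0$ and the meaning of "large" depend only on $\varepsilon$.*

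1. *(i) Selection boundary: if $\omega=0$ and $k\ge\log p$, then $\max_l\Lambda_l=0$ is indistinguishable from $\max_l\Lambda_l\ge c(\sqrt{s\log p}+\log p)$.*
2. *(ii) Data needed per species: if $s$ is large, $k\le c_\varepsilon\log s$ and $\omega=s^{-\varepsilon/4}$, then $\Lambda_2=0$ is indistinguishable from $\Lambda_2\ge s^{1-\varepsilon}$.*
3. *(iii) One species: let $s=1$, $\omega=0$ and $n_0=2k\le c_\varepsilon\log p$, with $p$ large. The mean linear predictor over habitats $1,\dots,p$ has standard error of order $n^{-1/2}$. Yet every estimator of it has error at least $n^{-\varepsilon}$, with probability at least $1/3$, at some parameter value.*

Suppose $s$ is at least a fixed power of $n$. Theorems 2 and 3 then locate a transition at $m\asymp L\log s$. Above it, the optimal boundary is attained on every design. Sufficiently far below it, there are designs on which even a noncentrality of $s^{1-\varepsilon}$ is missed by every method.

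## 5. Discussion

Once each species has a large multiple of $L\log(ns)$ effective presences, selecting covariates requires no archetypes, and so no choice of $K$ and no mixture identifiability. For rarer species, Theorem 3(ii) shows that some further assumption on the community or the design is unavoidable. The archetype assumption is one candidate.

The results have limits. They assume a correct logistic model, independent responses, condition (B) and $p<n$. The set of species is fixed in advance, rather than screened by observed totals. The lower bounds concern particular designs, and other designs may be easier. We have not optimized the constants or studied the method numerically. In particular, we make no claim for data as sparse as those analyzed by Hui, Warton and Foster (2015), where there are 26 covariate terms and most species have fewer than 60 presences.

## Appendix: Proofs

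### A.1. Notation

Fix a species and put
$$
\eta_i=x_i'\beta,\quad v_i=\sigma'(\eta_i),\quad \epsilon_i=y_i-\mu_i,\quad \xi_i=\mathcal I(\beta)^{-1/2}x_i,\quad h=e^BL/m.
$$
Since $\log\sigma'$ is 1-Lipschitz, (B) gives $v_i\ge e^{-B}m/n$. Therefore
$$
\sum_iv_i\xi_i\xi_i'=I,\qquad|\xi_i|^2\le h.
$$
By choosing $C_0$ large, we may take $h\log n$ as small as we please. In particular, constants and fixed powers of $n$ can be absorbed into $e^{-c/h}$ by decreasing $c$.

Write $b=\beta+\mathcal I(\beta)^{-1/2}\delta$ and $\|\delta\|_\infty=\max_i|\xi_i'\delta|$. For complex $\delta$ and $c_i$,
$$
\sum_iv_i|\xi_i'\delta|^2=|\delta|^2,\qquad\Big\|\sum_ic_iv_i\xi_i\xi_i'\Big\|\le\max_i|c_i|.
$$
From $\sigma'(w)=\{2\cosh(w/2)\}^{-2}$ we have, for real $\eta$,
$$
\begin{aligned}
|\sigma'(\eta+w)|+|\sigma''(\eta+w)|&\le Ce^{|\operatorname{Re}w|}\sigma'(\eta)&&\text{if }|\operatorname{Im}w|\le3/2,\\
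\operatorname{Re}\sigma'(\eta+w)&\ge ce^{-|\operatorname{Re}w|}\sigma'(\eta)&&\text{if }|\operatorname{Im}w|\le1.
\end{aligned} \tag{6}
$$
The second line uses $|\arg\sigma'(\eta+w)|\le|\operatorname{Im}w|$. Fix an absolute $r\le1/8$ such that $|\sigma'(\eta+w)-\sigma'(\eta)|\le\sigma'(\eta)/16$ whenever $|w|\le4r$. The set $\mathcal U$ becomes $\mathcal D=\{\|\delta\|_\infty\le4r\}$, on which $|\delta|^2\le n$.

A *configuration* is a pair $(z,e)\in\mathbb C^n\times[-1,1]^n$ with all $|z_i|\le2$. Define
$$
g_i(w)=\sigma(\eta_i+w)-\sigma(\eta_i),\qquad
\Psi(\delta)=\sum_iz_i\xi_i\{g_i(\xi_i'\delta)-e_i\},
$$
$$
N(z)=\Big\|\sum_i(z_i-1)v_i\xi_i\xi_i'\Big\|.
$$
When $e=\epsilon$, the equation $\Psi=0$ is (4). If $N(z)\le3/8$, the Jacobian satisfies $\|D\Psi-I\|\le1/2$ on the convex set $\mathcal D$, so there is at most one root in $\mathcal D$.

Call a configuration *regular* if $N(z)\le3/8$ and this root exists. Call it *safe* if, in addition, $N(z)\le1/4$ and the root satisfies $\|\delta\|_\infty\le3r$.

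We use the matrix Bernstein inequality [Tropp (2012)]. For independent centered $q\times q$ matrices $S_i$ with $\|S_i\|\le h$ and $\|\sum ES_iS_i^*\|,\|\sum ES_i^*S_i\|\le h$, it states that
$$
P\Big(\Big\|\sum S_i\Big\|>x\Big)\le2q\exp\{-x^2/(2h+2hx/3)\}.
$$
Since $N\le3$ always, our random weights satisfy
$$
P\{N(z)>x\}\le2ne^{-cx^2/h}\qquad(x>0). \tag{7}
$$

### A.2. Changing one observation

A *$k$-neighbor* of a configuration is obtained by replacing $(z_k,e_k)$ with any admissible pair $(\tilde z,\tilde e)$. Let $\delta_{-k}$ be the root when $\tilde z=0$.

Take fresh independent copies $\tilde z_k,\tilde\epsilon_k$ of $z_k,\epsilon_k$, and let $E_k$ denote expectation over them. Write $\delta_k^1$ and $\delta_k^0$ for the roots obtained with $(\tilde z_k,\tilde\epsilon_k)$ and $(\tilde z_k,0)$, respectively.

**Lemma 1.** *Consider a safe configuration with root $\delta$, and let $J=D\Psi(\delta)$.*

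*(a) Every neighbor is regular. Its root $\tilde\delta$ satisfies $|\tilde\delta-\delta|\le C\sqrt h$ and $\|\tilde\delta-\delta\|_\infty\le Ch\le r/2$.*

*(b) If $f$ is holomorphic near $\mathcal D$, then $E_kf(\delta_k^1)=E_kf(\delta_k^0)$.*

*(c) The root of a $k$-neighbor has the form $\tilde\delta=\delta_{-k}+\psi_kq_k$, where $\psi_k=\tilde z\{\tilde e-g_k(\xi_k'\tilde\delta)\}$. For every complex vector $a$,*
$$
\sum_kv_k\sup|a'q_k-a'J^{-1}\xi_k|^2\le Ch^2|a|^2, \tag{8}
$$
*where the $k$th supremum is over all $k$-neighbors. Consequently,*
$$
\sum_kE_k\big\{|a'(\delta_k^1-\delta_{-k})|^2+|a'(\delta_k^0-\delta_{-k})|^2\big\}\le C|a|^2. \tag{9}
$$

*Proof.* (a) The replacement changes $N$ by at most $h$. The new function $\tilde\Psi$ satisfies $|\tilde\Psi(\delta)|\le C\sqrt h$. The ball about $\delta$ of radius $2|\tilde\Psi(\delta)|$ lies in $\mathcal D$, and $w\mapsto w-\tilde\Psi(w)$ is a $\frac12$-contraction of this ball into itself. Its fixed point is the required root.

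(b) By (a) and the implicit function theorem, the root is holomorphic in $\tilde z$ near the closed disc of radius 2. Let $\Psi_{-k}$ be $\Psi$ without its $k$th term. At $\tilde z=0$, the root equals $\delta_{-k}$ and has derivative
$$
D\Psi_{-k}(\delta_{-k})^{-1}\xi_k\{\tilde e-g_k(\xi_k'\delta_{-k})\}.
$$
By (3), the mean of $f(\tilde\delta)$ over $\tilde z$ is therefore affine in $\tilde e$. Now use $E\tilde\epsilon_k=0$.

(c) Let $\bar J_k$ be the average of $D\Psi_{-k}$ along the segment from $\delta_{-k}$ to $\tilde\delta$. Since $\Psi_{-k}(\tilde\delta)=\psi_k\xi_k$, the representation holds with $q_k=\bar J_k^{-1}\xi_k$. We have $|q_k|\le2\sqrt h$ and $|\psi_k|\le C$.

Choose one neighbor arbitrarily for each $k$. The original configuration is itself a $k$-neighbor; denote its vector by $q_k^\circ$. Put
$$
G_{ik}=|\xi_i'q_k|+|\xi_i'q_k^\circ|,\qquad\rho=\max_i\sum_kv_kG_{ik}^2.
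$$
For each $k$ we have $\sum_iv_iG_{ik}^2\le16h$.

On the segment defining $\bar J_k$, the $i$th linear predictor is within $CG_{ik}$ of its value at $\delta$. Hence (6) gives
$$
J-\bar J_k=z_kg_k'(\xi_k'\delta)\xi_k\xi_k'+\sum_{i\ne k}c_{ik}\xi_i\xi_i',\qquad|c_{ik}|\le Cv_iG_{ik}.
$$
Set $A_i=|a'J^{-1}\xi_i|$, so that $\sum_iv_iA_i^2\le4|a|^2$. From $q_k-J^{-1}\xi_k=J^{-1}(J-\bar J_k)q_k$ we obtain
$$
|a'q_k-a'J^{-1}\xi_k|\le ChA_k+C\sum_iv_iG_{ik}^2A_i.
$$
By Schur's test, the kernel $G_{ik}^2$ has norm at most $(16h\rho)^{1/2}$ on $\ell^2$ with weights $v_i$. Thus
$$
\Big(\sum_kv_k|a'q_k-a'J^{-1}\xi_k|^2\Big)^{1/2}\le C(h+\sqrt{h\rho})|a|. \tag{10}
$$
The same argument applies to $q_k^\circ$.

Taking $a=\xi_i$ in both versions of (10) gives $\sqrt\rho\le C\sqrt h+Ch\sqrt\rho$. Since $h$ is small, $\rho\le Ch$. Substituting this in (10) proves (8), because the neighbors were chosen separately for each $k$. Finally, $E_k|\psi_k|^2\le Cv_k$ for both random replacements, and (9) follows. $\square$

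### A.3. Existence and concentration of the root

We use a continuous form of Lindeberg's replacement method. For $\pi\in[0,1]$, form a random configuration with our random weights, taking $e_i=\epsilon_i$ with probability $\pi$ and $e_i=0$ otherwise, independently for each $i$.

Let $F_\pi$ be a bounded function of the configuration with a bounded derivative in $\pi$. Differentiating the product measure gives
$$
\frac{d}{d\pi}EF_\pi=E\Big[\partial_\pi F_\pi+\sum_kE_k(F_\pi^{k,1}-F_\pi^{k,0})\Big], \tag{11}
$$
where the superscripts indicate the two random replacements of Section A.2.

**Lemma 2.** *For every $\pi$, the configuration is safe with probability at least $1-e^{-c/h}$. For every real unit vector $u$ and $0\le t\le c/h$,*
$$
P(\text{regular and }|u'\delta|>C\sqrt t)\le Ce^{-t}.
$$

*Proof.* Let $C_1\ge1$ be an absolute constant chosen below, and put $\theta=r/(2C_1)$. Let $\nu$ be a probability measure on $\{a\in\mathbb C^{p+1}:|a|\le h^{-1/2}\}$. Half of its mass is divided equally among the $4n$ vectors $\iota\theta\xi_i/h$, where $\iota\in\{\pm1,\pm\mathrm i\}$. The other half is arbitrary.

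For a small constant $c_1>0$, put $M=e^{c_1/h}$ and
$$
W(\delta)=\int w_a(\delta)\,d\nu(a),\qquad w_a(\delta)=\exp\{\operatorname{Re}a'\delta-C_1\pi|a|^2\},\qquad\phi(x)=\frac{x}{1+x/M}.
$$
Define $F_\pi=\phi(W(\delta))$ on regular configurations, and $F_\pi=M$ otherwise. Then $0\le F_\pi\le M$ and $\partial_\pi F_\pi\le0$.

If $\|\delta\|_\infty>2r$, then for small $c_1$ and $h\log n$,
$$
W(\delta)\ge(8n)^{-1}e^{r^2/(4C_1h)}\ge M^3,\qquad\text{so that}\qquad F_\pi\ge M-1/M. \tag{12}
$$
We bound the bracket in (11) in three cases.

*The configuration is safe.* Regard $\phi\circ W$ as a function on $\mathbb R^{2p+2}$ and expand it about $\delta_{-k}$. The first-order terms for the two replacements have the same expectation, by Lemma 1(b).

By Lemma 1(a), along the segments involved each $w_a$ stays within an absolute factor of $w_a(\delta)$. The same is then true of $W$ and $\phi'(W)$. Since $x|\phi''(x)|\le2\phi'(x)$, the Cauchy–Schwarz inequality bounds the remainder for an increment $\Delta$ by
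$$
C\phi'(W(\delta))\int|a'\Delta|^2w_a(\delta)\,d\nu(a).
$$
By (9), the sum over $k$ in (11) is at most $C\phi'(W)\int|a|^2w_a\,d\nu$. This last constant is absolute, and does not depend on $C_1$, $\nu$ or $M$. On the other hand,
$$
\partial_\pi F_\pi=-C_1\phi'(W)\int|a|^2w_a\,d\nu.
$$
We choose $C_1$ large enough that the bracket is nonpositive.

*The configuration is not safe and $N\le1/8$.* Every neighbor has $N\le1/4$. If a neighbor had a root with $\|\delta\|_\infty\le2r$, it would be safe, and Lemma 1(a) would make the original configuration safe too. By (12), all neighbors therefore have $F_\pi\in[M-1/M,M]$. The bracket is at most $n/M$.

*The configuration is not safe and $N>1/8$.* The bracket is at most $nM$.

By (7), for small $c_1$ and $h\log n$ the derivative (11) is at most
$$
n/M+nM\,P(N>1/8)\le1.
$$
At $\pi=0$, the root is 0 whenever $N\le3/8$, so $EF_0\le2$. Hence $EF_\pi\le3$ for all $\pi$. Markov's inequality, (12) and (7) prove the first claim.

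For the second claim, let $t\le\min(c_1,1)/h$, and put the free half of $\nu$ at $\iota\sqrt t\,u$. If $\operatorname{Re}(\iota u'\delta)\ge(C_1+1)\sqrt t$, then $W\ge e^t/2$. This has probability at most
$$
3/\phi(e^t/2)=6e^{-t}+3/M\le9e^{-t}.
$$
Take the union over the four values of $\iota$. $\square$

Applying Lemma 2 in the directions $\xi_i$, and integrating both the resulting tail bound and (7), gives
$$
E\big[\|\delta\|_\infty^21_{\rm regular}\big]+EN(z)^2\le Ch\log n \tag{13}
$$
for every $\pi$. It also shows that, for any fixed $\vartheta>0$ and small enough $h\log n$, the root satisfies $\|\delta\|_\infty\le\vartheta$ with probability at least $1-e^{-c/h}$. Here $c$ depends on $\vartheta$.

### A.4. Finding the root from the data

The region $\mathcal D$ depends on the unknown $\beta$. The next lemma allows us to search the observable set $\mathcal K$ instead.

Let $\mathcal R=\{w:|\operatorname{Re}w|\le2B+4,\ |\operatorname{Im}w|\le1\}$ and $s_i(w)=\int_0^1\sigma'(\eta_i+tw)\,dt$.

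**Lemma 3.** *With probability at least $1-e^{-c/h}$, every $\Delta$ with $w_i:=\xi_i'\Delta\in\mathcal R$ for all $i$ satisfies*
$$
\operatorname{Re}\sum_iz_is_i(w_i)|w_i|^2\ge c|\Delta|^2.
$$

*Proof.* By (6), the inequality holds when every $z_i$ is replaced by 1. Write $s_i(w)|w|^2=v_i|w|^2+\chi_i(w)$, and fix a small $\vartheta>0$ depending on $B$. The quadratic terms change the sum by at most $N(z)|\Delta|^2$, and (7) gives $N(z)\le\vartheta$ with the required probability. It remains to show that
$$
Z(\Delta)=\sum_i(z_i-1)\chi_i(w_i)
$$
satisfies $|Z(\Delta)|\le C\vartheta|\Delta|^2$ uniformly.

By (6), for $w,\tilde w\in\mathcal R$,
$$
|\chi_i(w)|\le Cv_i|w|^3,\qquad|\chi_i(w)-\chi_i(\tilde w)|\le Cv_i(|w|^2+|\tilde w|^2)|w-\tilde w|. \tag{14}
$$
If $|\Delta|\le\vartheta/\sqrt h$, then $\|\Delta\|_\infty\le\vartheta$ and the first bound suffices.

Otherwise, $\Delta$ lies in a shell $\ell\le|\Delta|\le2\ell$, with $\ell=2^q\vartheta/\sqrt h$ for an integer $q\ge0$. We use the dual Sudakov inequality [Pajor and Tomczak-Jaegermann (1986)]. It states that, for any norm, a Euclidean ball of radius $\ell$ can be covered by $\exp\{C(\ell E\|G\|/\vartheta)^2\}$ balls of radius $\vartheta$, where $G$ is standard Gaussian.

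Here $E\|G\|_\infty\le C\sqrt{h\log n}$. The admissible part of the shell therefore has a $\vartheta$-net in $\|\cdot\|_\infty$, made of its own points, of size at most $\exp(C\ell^2h\log n/\vartheta^2)$. By (14), passing to the net changes $Z$ by at most $C\vartheta\ell^2$.

At a net point, $\sum_i|\chi_i(w_i)|^2\le C\ell^2$. Hoeffding's inequality gives
$$
P(|Z|>\vartheta\ell^2)\le4e^{-c\vartheta^2\ell^2}.
$$
When $h\log n$ is small enough, the union over the nets and the shells has probability at most $e^{-c/h}$. $\square$

### A.5. Proof of Theorem 1

*The event $\mathcal E$.* Take $\pi=1$, let $\bar\mu=n^{-1}\sum_i\mu_i$, and fix a small $\vartheta\le r$ depending on $B$. Let $\mathcal E$ be the event that:

- the configuration is safe and $\|\delta\|_\infty\le\vartheta$;
- the conclusion of Lemma 3 holds;
- $|\hat\alpha-\operatorname{logit}\bar\mu|\le1$.

The last requirement follows from $|Y-n\bar\mu|\le m/4$, because $n\bar\mu$ and $n(1-\bar\mu)$ are both at least $m$. Bernstein's inequality and Lemmas 2 and 3 give $P(\mathcal E^c)\le e^{-c/h}$.

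On $\mathcal E$, the root $b^\circ=\beta+\mathcal I(\beta)^{-1/2}\delta$ belongs to $\mathcal K$, and $H$ is within constant factors of $\mathcal I(\beta)$. For $b\in\mathcal K$, we have $w_i=x_i'(b-b^\circ)\in\mathcal R$. By (6),
$$
\sigma(x_i'b)-\sigma(x_i'b^\circ)=\{s_i(w_i)+O(\vartheta v_i)\}w_i.
$$
For small $\vartheta$, Lemma 3 and (6) yield
$$
-\operatorname{Re}\{(b-b^\circ)^*U(b)\}\ge c|H^{1/2}(b-b^\circ)|^2,\qquad|H^{-1/2}U(b)|\le C|H^{1/2}(b-b^\circ)|.
$$
The first inequality proves uniqueness in $\mathcal K$, so $\hat\beta=b^\circ$. Together, they show that a step of (5) multiplies the squared distance to $b^\circ$ by at most $1-2c\gamma+C^2\gamma^2$. This is less than 1 for small $\gamma$.

Off $\mathcal E$ we still have $\hat\beta\in\mathcal K$. Moreover, $|\hat\alpha|$ and all $|\eta_i|$ are at most $C\log n$, the latter because $m\ge1$. Hence $|a'(\hat\beta-\beta)|\le Cn\operatorname{se}(a)$ always. The event $\mathcal E^c$ therefore contributes at most $e^{-c/h}$ to the standardized first and second moments below.

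*Unbiasedness.* Regard $f$ as a function of $\delta$. In (11), take $F=f(\delta)$ on regular configurations and $F=f(0)$ otherwise. At $\pi=0$ we have $F=f(0)$.

By Lemma 1(b), the bracket vanishes on safe configurations. Elsewhere its modulus is at most $2n\sup|f|$. Lemma 2 therefore gives, at $\pi=1$,
$$
|EF-f(0)|\le2ne^{-c/h}\sup|f|.
$$
Restricting to $\mathcal E$ adds at most $2P(\mathcal E^c)\sup|f|$.

For the bias of a contrast, take $f=u'\delta$, where $u=\mathcal I(\beta)^{-1/2}a/\operatorname{se}(a)$ is a real unit vector.

*Concentration.* This is Lemma 2 for the same $u$, together with the bound on $P(\mathcal E^c)$.

*Efficiency.* Put $Q=u'\delta-\sum_iz_ie_iu'\xi_i$. Take $F=|Q|^2$ on regular configurations and $F=0$ otherwise. Then $F\le Cn^2$, and $F=0$ at $\pi=0$.

At a safe configuration, Lemma 1(b) gives $E_kQ^{k,1}=E_kQ^{k,0}$. Expanding the squares about the value $Q_{-k}$ at $\tilde z=0$, we obtain
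$$
E_k(F^{k,1}-F^{k,0})\le E_k|Q^{k,1}-Q_{-k}|^2.
$$
Here
$$
Q^{k,1}-Q_{-k}=\psi_k\,u'(q_k-\xi_k)-\tilde z_kg_k(\xi_k'\delta_k^1)\,u'\xi_k.
$$
We have $\|J^{-1}-I\|\le C\{N(z)+\|\delta\|_\infty\}$ and $|g_k(\xi_k'\delta_k^1)|\le Cv_k(\|\delta\|_\infty+h)$. By (8), the bracket in (11) is at most
$$
C\{h^2+N(z)^2+\|\delta\|_\infty^2\}.
$$
Configurations that are not safe contribute at most $Cn^3e^{-c/h}$ to its expectation. By (13), $EF\le Ch\log n$ at $\pi=1$.

By convexity, this bound on the remainder survives taking real parts and averaging over $R$ draws. The averaged linear term differs from $\sum_i\epsilon_iu'\xi_i$ by a centered variable of variance $\operatorname{Var}(\operatorname{Re}z)/R=1/R$. This proves the stated inequality.

Finally, $\sum_i\epsilon_iu'\xi_i$ has variance 1 and independent summands bounded by $\sqrt h$. It is asymptotically normal when $h\to0$. $\square$

### A.6. Proof of Theorem 2

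Fix $l$. For species $j$, let $u_j$ be the unit vector corresponding to the $l$th coefficient, and put $a_j=\beta_{jl}/[\mathcal I(\beta_j)^{-1}]_{ll}^{1/2}$. Then $\sum_ja_j^2=\Lambda_l$.

On $\mathcal U_j$, the standardized information matrix is within $1/16$ of the identity. Hence
$$
\kappa_j(b)=[\mathcal I(\beta_j)^{-1}]_{ll}\big/[\mathcal I(b)^{-1}]_{ll}
$$
is holomorphic near $\mathcal U_j$, and $|\kappa_j-1|\le1/14$ on it. On $\bigcap_j\mathcal E_j$,
$$
T_l-\Lambda_l=\sum_ja_j^2\operatorname{Re}(\kappa_j-1)+2\sum_ja_j\operatorname{Re}(\kappa_ju_j'\delta_j)+\sum_j\operatorname{Re}\{\kappa_j(u_j'\delta_j)^2\}.
$$
The first sum has modulus at most $\Lambda_l/14$.

In the other two sums, multiply the $j$th real part by the indicator of
$$
\mathcal E_j\cap\{|u_j'\delta_j|\le C\sqrt{cm_j/L}\},
$$
with the constants of the concentration bound in Theorem 1. Call the results $V_j$ and $Z_j$. Since $p<n$, for large $C_0$ all these indicators equal 1, for every $j$ and $l$, with probability at least $1-(ns)^{-1}$.

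By the concentration bound, the $V_j$ are uniformly sub-Gaussian and the $Z_j$ are uniformly subexponential. They are independent across species. Both come from holomorphic functions that vanish at $\beta_j$ and are bounded by $Cn$. The unbiasedness bound, with allowance for the truncation, therefore gives
$$
|EV_j|+|EZ_j|\le Cne^{-cm_j/L}\le1/s.
$$
By the Hoeffding and Bernstein inequalities, with probability at least $1-4e^{-t}$,
$$
\Big|2\sum_ja_jV_j\Big|\le C\sqrt{\Lambda_lt}\le\Lambda_l/4+Ct,\qquad\Big|\sum_jZ_j\Big|\le C(\sqrt{st}+t).
$$
A union bound over $l$ completes the proof. $\square$

### A.7. Proof of Theorem 3

Part (i) uses the random-sign method [Ingster and Suslina (2003)]. Parts (ii) and (iii) use moment matching [Lepski, Nemirovski and Spokoiny (1999)], through the following lemma.

**Lemma 4.** *Let $P(\theta)=\sum_{y=0}^de^{y\theta}P_y(\theta)$, where $d\ge1$ and each $P_y$ is a polynomial of degree at most $A$. The absolute values of all the coefficients of $P_0,\dots,P_d$ sum to at most $e^{C_Ad}\int_{-1}^1|P|$.*

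*Proof.* Let $S$ be translation by $\tau_0=\{d(A+1)^2\}^{-1}$. The operator $(S-e^{y\tau_0})^{A+1}$ annihilates $e^{y\theta}P_y(\theta)$.

Let $\ell_y$ be the Lagrange polynomials for the nodes $e^{y\tau_0}$, $0\le y\le d$, and put
$$
Q_y=1-(1-\ell_y^{A+1})^{A+1}.
$$
Then $Q_y-1$ vanishes to order $A+1$ at the $y$th node, and $Q_y$ vanishes to that order at the others. Hence $Q_y(S)P=e^{y\theta}P_y$.

The absolute coefficients of $\ell_y$ sum to at most $4^d/\{\tau_0^d\,y!(d-y)!\}\le e^{C_Ad}$, and a bound of the same form holds for $Q_y$. All translations in $Q_y(S)$ are by at most 1. Therefore
$$
\int_{-1}^0e^{y\theta}|P_y|\le e^{C_Ad}\int_{-1}^1|P|.
$$
Finish by using $e^{y\theta}\ge e^{-d}$ and the equivalence of norms on polynomials of degree at most $A$. $\square$

In the habitat design, the habitat totals are sufficient. Each slope is a combination of at most three habitat logits, with bounded coefficients, one of which equals 1. Each logit has information of order $k$. Thus $\Lambda_l\asymp k\sum_j\beta_{jl}^2$ throughout $\mathcal P_k$. In the constructions below every intercept equals $\alpha$, and we write $\mu=\sigma(\alpha)\le1/2$.

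*Part (i).* Under the null, let all slopes vanish. Under the alternative, choose $l$ uniformly. Give each species presence probability $\mu(1\pm\rho)$ in habitat $l$, with independent fair signs, where
$$
2k\rho^2=x:=\tfrac14\big\{\sqrt{(\log p)/s}+(\log p)/s\big\}.
$$
Then $\rho\le1/2$ and $\Lambda_l\asymp sx$.

Under the null, the likelihood ratios for different $l$ are independent. Each has second moment at most
$$
(\cosh x)^s\le\exp\{s\min(x,x^2)\}\le p.
$$
Their average therefore has variance at most 1, so the total variation distance is at most $1/2$.

*Part (ii).* Put $A=\lceil8/\varepsilon\rceil$ and $d=\lceil c'\log s\rceil$, with $c'>0$ chosen below. Each species has first slope $\theta\in[-1,1]$, drawn independently from a prior. Its second slope is 0 under the null and $\omega\Delta$ under the alternative, where $0<\Delta\le1$. All other slopes vanish.

Only the totals $Y_1,Y_2$ in habitats 1 and 2 are informative. We have
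$$
P_\theta(Y_1=y)=\binom{n_0}{y}e^{\alpha y}e^{y\theta}w(\theta),\qquad w(\theta)=(1+e^{\alpha+\theta})^{-n_0}.
$$
Given $c'$, take $c_\varepsilon$ so small that $k\le d$ and
$$
P_\theta(Y_1>d)\le(e^2k/d)^d\le s^{-2}.
$$
Since $|(\log w)'|\le ek$, the function $w$ varies by a factor of at most $e^{6d}$ on $[-1,1]$.

For $P$ as in Lemma 4, let $P^\Delta(\theta)=\sum_ye^{y\theta}P_y(\theta+\Delta)$. Take $\Delta=e^{-C_A'd}$ with $C_A'$ sufficiently large. Lemma 4 gives
$$
\Big|\frac12\int_{-1}^1w(P^\Delta-P)\Big|\le\frac14\int_{-1}^1w|P|\qquad\text{for all such }P.
$$
By the Hahn–Banach theorem, there is a function $\zeta$ with $|\zeta|\le1/4$ such that
$$
\int_{-1}^1w\,e^{y\theta}\theta^a\,(\tfrac12+\zeta)\,d\theta=\frac12\int_{-1}^1w\,e^{y\theta}(\theta+\Delta)^a\,d\theta\qquad(0\le y\le d,\ 0\le a\le A). \tag{15}
$$
Use the uniform prior under the alternative. Under the null, use the positive measure with density $\frac12+\zeta$, to be normalized shortly.

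Let $\mathsf B_u$ be the probability vector of the binomial law with $n_0$ trials and logit $\alpha+u$. As a function with values in $\ell^1$, it is holomorphic for $|u|\le1/(4k)$. Its norm there is
$$
\left\{\frac{1+\mu(e^{\operatorname{Re}u}-1)}{|1+\mu(e^u-1)|}\right\}^{n_0}\le C.
$$
For $|u|\le2\omega$ and large $s$, its Taylor polynomial of degree $A$ therefore has $\ell^1$ error at most $C(8k\omega)^{A+1}=O(s^{-3/2})$.

The law of $Y_2$ is $\mathsf B_{\omega\theta}$ under the null and $\mathsf B_{\omega(\theta+\Delta)}$ under the alternative. After substituting the Taylor polynomial, the two mixtures agree exactly on $\{Y_1\le d\}$, by (15). The true mixtures are thus within $O(s^{-3/2})$ in $\ell^1$.

In particular, the null measure has mass $1+O(s^{-3/2})$, and normalizing it preserves this bound. For $s$ independent species, the total variation distance is $O(s^{-1/2})$.

Finally, choose $c'$ so small that $\Delta\ge s^{-\varepsilon/8}$ for large $s$. Under the alternative,
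$$
\Lambda_2\ge csk\omega^2\Delta^2\ge cs^{1-3\varepsilon/4}\ge s^{1-\varepsilon}.
$$

*Part (iii).* Now $\alpha=0$ and $w=(1+e^\theta)^{-n_0}$. Let $\mathcal V$ be the span of the functions $we^{y\theta}$, $0\le y\le n_0$. It contains the constants.

Apply Lemma 4, with $A=1$, to $\theta(1+e^\theta)^{n_0}-\sum_yc_ye^{y\theta}$. One of its coefficients equals 1, and $w\ge(1+e)^{-n_0}$. Hence the function $\theta$ is at distance at least $e^{-Cn_0}$ from $\mathcal V$ in $L^1[-1,1]$.

By duality, there is a function $\zeta$ with $|\zeta|\le1/2$ that annihilates $\mathcal V$ and satisfies $\int\theta\zeta\ge\frac12e^{-Cn_0}$. The probability densities $\frac12$ and $\frac12+\zeta$ induce the same law for a habitat total. For small $c_\varepsilon$ and large $p$, their means differ by at least $4p^{-\varepsilon}$.

Draw the $p$ slopes independently from one density or the other. The data have the same law in both cases. The target is the average slope, and by Chebyshev's inequality it lies within $p^{-\varepsilon}$ of the relevant prior mean with probability tending to 1. Under one of the two priors, any estimator therefore has error at least $p^{-\varepsilon}\ge n^{-\varepsilon}$ with probability at least $1/3$. $\square$
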